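# The facets of the Boolean polynomial polytope with multiple choice constraints are bounded or universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao and Wu introduced the polytope $\mathrm{MC}^H$ of a 0-1 polynomial program with multiple choice constraints, identified its facets lifted from the multilinear polytope, and asked for a classification of the others. We determine how complicated the facets are for every hypergraph $H$. Let some blocks of choices grow, and fix the others at arbitrary sizes of at least three. An explicit condition decides which of three alternatives holds: all facets are lifts of finitely many inequalities; or no finite list suffices, but the coefficients stay bounded; or the facets encode arbitrary integer vectors and have exponentially large coefficients. The size three cannot be lowered to two. Our main construction also determines exactly when two maximal hyperedges occur in a common facet. This characterizes decomposability for downward-closed hypergraphs, including that of the multilinear polytope.

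## 1 Introduction

Let $H=(V,E)$ be a hypergraph in which each vertex $v$ has a *block* of choices $I_v=\{0,\dots,d_v-1\}$, with $d_v\ge2$. Put $X_f=\prod_{v\in f}I_v$ and $X=X_V$. A multiple choice polynomial program has the form

$$
\max_{w\text{ binary}}\ \sum_{e}\sum_{a\in X_e}c_{e,a}\prod_{v\in e}w_{v,a_v}
\qquad\text{s.t.}\qquad \sum_{i\in I_v}w_{v,i}=1\quad(v\in V),
$$

where $e$ ranges over the hyperedges and singletons. Giving each product its own coordinate and taking the convex hull of the feasible points yields the polytope $\mathrm{MC}^H$ of Shao and Wu [12]. Its vertices correspond to the points of $X$. For binary blocks and downward-closed $H$, it is isomorphic to the multilinear polytope.

A *scope* is a subset of a hyperedge or of a singleton, and $\Delta$ denotes the family of scopes. We represent a facet by its slack $F:X\to\mathbb R_{\ge0}$, called a *facet function*. Its *height* is its largest value after scaling the values to coprime integers. For fixed $H$, the height agrees with the largest coefficient of the facet up to a constant factor (Section 2.1). A *lift* of $F$ is a function $F((\pi_v(x_v))_{v\in V})$, where each $\pi_v$ maps a possibly larger block onto $I_v$.

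Shao and Wu described $\mathrm{MC}^H$ for $\alpha$-acyclic $H$ and gave a sufficient condition for decomposability. They also decided which lifts of multilinear facets remain facets. Their last open problem concerns all the other facets.

### 1.1 Contributions of this work

Our first result determines which hyperedges can interact in a facet. A facet *uses* a maximal scope $e$ if its slack is not a sum of functions of the other scopes. For the multilinear polytope, this means that the coefficient of $e$ is nonzero.

**Theorem 1.1 (Common Facets).** *Let $e,e'$ be distinct maximal scopes, and let the block sizes be arbitrary. Some facet of $\mathrm{MC}^H$ uses both $e$ and $e'$ if and only if no scope other than $e,e'$ meets every path from $e$ to $e'$.*

If deleting a scope $S$ disconnects $H$, write $V=V_1\cup V_2$ with $V_1\cap V_2=S$, where both sets are proper and every scope lies in one of them. Split $H$ into $H[V_1]$ and $H[V_2]$, and continue as long as possible. We call the resulting hypergraphs the *pieces* of $H$. Any order of splitting may be used.

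**Corollary 1.2.** *Let $H=H_1\cup H_2$ with $H_1,H_2$ downward-closed. The linear descriptions of $\mathrm{MC}^{H_1}$ and $\mathrm{MC}^{H_2}$ together describe $\mathrm{MC}^H$ if and only if every piece of $H$ lies in $H_1$ or in $H_2$.*

Our second result is the classification. Within a piece, $u$ *dominates* $v$ if every maximal scope containing $v$ contains $u$. An *apex* is a vertex lying in all maximal scopes of the piece. A set $T\subseteq V$ is

- *scattered* if, in every piece, each adjacent pair of vertices of $T$ includes an apex;
- *crossing* if some piece has adjacent $u,v\in T$, neither dominating the other;
- *nested* otherwise.

A *slice* of a function is obtained by fixing some of its variables.

**Theorem 1.3 (Bounded or Universal).** *Fix $H$, a set $T\subseteq V$, and sizes $d_v\ge3$ for $v\notin T$. Give the blocks in $T$ a variable size $d\ge3$.*

*(a) If $T$ is scattered, every facet is a lift of a facet whose block sizes are bounded independently of $d$.*

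*(b) If $T$ is nested, the heights of all facets are bounded independently of $d$. However, some facet has $d$ distinct slices in one block, so no finite list generates all facets by lifting.*

*(c) If $T$ is crossing, there are $u,v\in T$, a constant $c$, and a vector $z$ with entries $0,\pm1$ indexed by $\{0,1,2\}^{V\setminus\{u,v\}}$, all depending only on $H$ and $T$, with the following property. For any positive integers $n_1,\dots,n_r$ and any $d\ge c(1+\sum_j\log_2n_j)$, some facet function has slices $F_1,\dots,F_r$, obtained by fixing $x_u$ and $x_v$, such that*

$$
\big(\langle z,F_1\rangle,\dots,\langle z,F_r\rangle\big)=\lambda\,(n_1,\dots,n_r),\qquad\lambda\ne0.
$$

*In particular, some facet has height $2^{\Omega(d)}$.*

Thus the largest facet coefficient is either bounded or at least exponential in $d$. For a graph, $T$ is crossing if an edge with both ends in $T$ lies on a cycle, and is scattered otherwise. The hyperedges $\{u,v,p\},\{u,v,q\},\{p,q\}$ with $T=\{u,v\}$ give a nested example. Every hypergraph that is not $\alpha$-acyclic has a crossing pair (Remark 6.4), so the description in [12] ends exactly where universality begins.

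The hypothesis $d_v\ge3$ is sharp. For a triangle with sizes $2,d,d$, the growing pair is crossing, yet all facets are lifts from sizes $2,2,2$ [13], [6, Proposition 11].

### 1.2 Related works

The polytope $\mathrm{MC}^H$ is also the marginal polytope of a hierarchical model, and Bell polytopes are special cases. Gluing along a scope goes back to Vorob'ev [14]; polyhedral versions appear in [5, 6, 12]. Del Pia and Khajavirad [5] also showed that every incomplete intersection obstructs decomposability for *some* pair of hypergraphs. Corollary 1.2 decides the question for each downward-closed pair.

Lifting has been studied under several names [1, 6, 10, 12]. Eriksson, Fienberg, Rinaldo and Sullivant [6] observed that the facets for a triangle stabilize when only one block grows. Lemma 6.1 extends their argument, and Example 6.3 refutes their conjectured stabilization threshold. Facets of particular Bell scenarios are described in [11, 16], and [15] studies how many measurement settings a facet can require.

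Hillar and Sullivant [7] proved a finiteness theorem for Markov bases when the growing vertices are pairwise nonadjacent. The condition that adjacent variables be comparable by domination also defines hierarchical database queries [2]. De Loera and Onn proved universality for the transportation polytopes and Markov bases of $3\times d\times d$ tables [3, 4]. Their results concern the fibers of the marginal map, whereas ours concern the facets of its image. We follow them in encoding large integers by equations with small coefficients.

The main difficulty here is to connect two distant parts of an arbitrary hypergraph in a single facet, while every intermediate vertex has only two or three choices.

### 1.3 Organization and convention

Section 2 collects basic properties. Section 3 constructs a chain of separators between two scopes, and Section 4 turns that chain into an inequality. Sections 5 and 6 prove the two theorems, and Section 7 discusses what remains open. We use the following conventions.

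- Two vertices are adjacent if they lie in a common scope. Paths, cliques and connectivity refer to this graph. A path may consist of one vertex.
- The scopes of $H[W]$ are the scopes of $H$ contained in $W$.
- We write $S-s$ for $S\setminus\{s\}$, $S+s$ for $S\cup\{s\}$, and $[\,\cdot\,]$ for an indicator.
- For a family $\mathcal F$ of vertex sets, $L(\mathcal F)$ is the span of the functions depending only on $x_f$ for some $f\in\mathcal F$.

## 2 Basic properties

### 2.1 Facets as functions

The affine functions on $\mathrm{MC}^H$ form the space $L(\Delta)$. Let $C(H)$ be the cone of its nonnegative members. Facet functions are the generators of the extreme rays of $C(H)$. We use three standard facts.

- **(F1)** Every member of $C(H)$ is a sum of facet functions, each vanishing wherever that member does.
- **(F2)** A nonzero $F\in C(H)$ is a facet function if and only if every $G\in L(\Delta)$ vanishing on the zeros of $F$ is a multiple of $F$.
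- **(F3)** If $G\in L(\Delta)$ is nonnegative on the zeros of $\psi\in C(H)$, then $G+K\psi\in C(H)$ for all large $K$.

The products $\prod_{v\in f}[x_v=a_v]$, with $f\in\Delta$ and all $a_v\ne0$, form a basis of $L(\Delta)$. By Möbius inversion, each coefficient in this basis is a signed sum of at most $2^{|V|}$ values, and conversely. Hence the height and the largest absolute value of a primitive integer coefficient agree within a factor $2^{|V|}$.

### 2.2 Connections between $\mathrm{MC}^H$ and its pieces and minors

**Lemma 2.1.** *If $H$ splits into $H[V_1]$ and $H[V_2]$, then $C(H)=C(H[V_1])+C(H[V_2])$. Hence every facet function of $H$ is a facet function of one of its pieces.*

*Proof.* Write $F\in C(H)$ as $F_1+F_2$, with $F_j$ a sum of functions of scopes in $V_j$. Minimizing $F_1$ over the variables in $V_1\setminus V_2$ gives a function $g$ of the scope $V_1\cap V_2$. Both $F_1-g$ and $F_2+g$ are nonnegative. ∎

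Let $K_1,\dots,K_m$ be disjoint nonempty connected vertex sets. The *image* of a set $f$ is $\{j:K_j\cap f\ne\varnothing\}$. The images of the scopes define a *minor* $\bar H$, in which we allow any sizes $2\le\bar d_j\le\min_{v\in K_j}d_v$. Define $\iota:\bar X\to X$ by copying coordinate $j$ to all vertices of $K_j$ and setting the other coordinates to zero.

**Lemma 2.2.** *The set $\iota(\bar X)$ is the zero set of a member of $C(H)$. Composition with $\iota$ maps the functions of a scope onto the functions of its image. Every facet function of $\bar H$ equals $F\circ\iota$ for a facet function $F$ of $H$.*

*Proof.* For the first claim, add the indicators of forbidden values and of disagreements along edges inside the $K_j$. The second claim is immediate. For the third, extend the facet function to a member of $C(H)$ by (F3), and decompose it by (F1). Each summand restricts to a multiple of the given function, and some multiple is nonzero. ∎

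## 3 Chains of separators

A *system* consists of a hypergraph on a vertex set $B$, two scopes $\tau,\tau'$, and a family $\Gamma\ni\varnothing$ of scopes closed under subsets. Members of $\Gamma$ are *visible*, and all other sets are *invisible*. A singleton may be invisible.

A *separator* is a subset of $B$ meeting every path from $\tau$ to $\tau'$. The system is *open* if every separator is invisible. Minors of systems are defined by taking images of $\tau$, $\tau'$ and $\Gamma$.

**Lemma 3.1.** *Every open system has a minor which, after $\tau,\tau'$ are replaced by subsets, is open and has the following properties.*

- **(C0)** *The sets $\tau,\tau'$ are minimal invisible sets.*
- **(C1)** *Every vertex $w$ lies in a minimal separator $R$ with $R-w$ visible.*
- **(C2)** *The ends of every edge can be named $p,q$ so that $p$ lies in a minimal separator $R$ with $R-p+q$ visible.*

*Proof.* Take an open minor with the fewest vertices. Replace $\tau$ by a minimal invisible subset $\tau_0$. For visible $f$, the set $\tau_0\setminus f$ is nonempty. Since $\tau$ is a clique, a path from $\tau$ avoiding $f$ gives one from $\tau_0$. Thus the system stays open, and all previous separators remain separators. Treat $\tau'$ likewise.

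Before this replacement, deleting $w$ destroyed openness, so $f+w$ is a separator for some visible $f$. Contracting an edge also destroyed openness, so some visible $f$ contains one end $q$ and becomes a separator when the other end $p$ is added. Take minimal separators inside $f+w$ and $f+p$. By openness they contain $w$ and $p$, respectively. ∎

We call such a system *critical*, and fix one for this section and the next.

Add a terminal $o$ adjacent to all of $\tau$ and a terminal $o'$ adjacent to all of $\tau'$. For a minimal separator $S$, let $\ell(S)$ and $r(S)$ be the components of $o$ and $o'$ after deleting $S$. Every vertex of $S$ has a neighbor in both. Order minimal separators by $S\le R$ if $\ell(S)\subseteq\ell(R)$. Then

$$
S\le R\iff R\cap\ell(S)=\varnothing\iff S\cap r(R)=\varnothing\iff r(R)\subseteq r(S).
$$

In this case $S\setminus R\subseteq\ell(R)$ and $R\setminus S\subseteq r(S)$.

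A minimal separator $S$ is *pivotal* if $S-s$ is visible for some $s\in S$, called a *pivot*. By (C0), $\tau$ and $\tau'$ are pivotal, and they are the least and greatest minimal separators.

In an unrefinable chain $S_0<S_1<\cdots$ of minimal separators, *step $i$* removes $A_i=S_{i-1}\setminus S_i$ and adds $A_i'=S_i\setminus S_{i-1}$. Both sets are nonempty, and a removed vertex never returns. The step is *soft* if each of $A_i,A_i'$ is visible or a singleton, and *hard* otherwise. The next lemma uses the standard successor construction for minimal separators [8].

**Lemma 3.2.** *Every vertex of $A_i$ is adjacent to every vertex of $A_i'$.*

*Proof.* Let $p\in A_i$. Delete $S_{i-1}$ and the neighbors of $p$, and let $K$ be the component of $o'$. Then $r(S_i)\subseteq K\subseteq r(S_{i-1})$. Every vertex in the neighborhood $R$ of $K$ also has a neighbor in the connected set $\ell(S_{i-1})+p$. Hence $R$ is a minimal separator with $S_{i-1}<R\le S_i$. So $R=S_i$, and $A_i'$ consists of neighbors of $p$. ∎

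The following is the combinatorial core of the paper.

**Lemma 3.3.** *Let $S<S^*$ be pivotal, with no pivotal separator strictly between them. In any unrefinable chain $S=S_0<\dots<S_m=S^*$:*

*(i) if $|A_i|,|A_i'|\ge2$, then $S_{i-1}\cap S_i$ is visible;*

*(ii) at most one step is hard.*

*Proof.* Put $U=S\setminus S^*$, $U'=S^*\setminus S$ and $M=r(S)\cap\ell(S^*)$. An *arc* $pq$ is an adjacent pair with tail $p\in U\cup M$ and head $q\in M\cup U'$. All pairs in $A_i\times A_i'$ are arcs, which we call the arcs of step $i$. For $p\in U$, the heads of its arcs are exactly its neighbors in $r(S)$. Every statement below has a mirror image, obtained by exchanging $o$ and $o'$.

Each arc $pq$ has at least one of four types:

1. $p\in U$ and $S-p+q$ is visible.
2. $q\in U'$ and $S^*-q+p$ is visible.
3. $p\in U$, and a minimal separator $R\not\ge S$ has $R\cap r(S)=\{q\}$ and $R-q+p$ visible.
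4. $q\in U'$, and a minimal separator $R\not\le S^*$ has $R\cap\ell(S^*)=\{p\}$ and $R-p+q$ visible.

Indeed, the separator $R$ supplied by (C2) is pivotal. If it equals $S$ or $S^*$, we get type 1 or 2. If $R\not\ge S$, the visible clique in (C2) meets $\ell(S)$ and therefore misses $r(S)$, giving type 3. The remaining case is its mirror image.

In particular, $M$ contains no edge. The neighbors of a vertex of $M$ therefore lie in $S\cup S^*$, and one of them lies in $U'$ because $r(S)$ is connected.

Let $P_q$ be the set of vertices of $U$ whose only arc has head $q$. Let $Q_p$ be the set of vertices of $U'$ whose only arc has tail $p$.

**Claim 1.** *Suppose a minimal separator $R\not\ge S$ has $R\cap r(S)=\{q\}\subseteq M\cup U'$. Then $\varnothing\ne S\cap\ell(R)\subseteq P_q$ and $S\cap r(R)\not\subseteq P_q$.*

The separators $R$ and $S$ are incomparable, so $S$ meets both $\ell(R)$ and $r(R)$. Take a path in $r(R)$ from $S$ to $o'$. Its last vertex in $S$ has a neighbor in $r(S)-q$, so it is not in $P_q$.

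Since $R$ misses $r(S^*)$, we have $S^*\setminus R\subseteq r(R)$. Hence any $p\in S\cap\ell(R)$ lies in $U$ and has no neighbor in $U'-q$. Suppose it has a neighbor $w\in M-q$. Then $w\in\ell(R)$, so all neighbors of $w$ in $S^*$ lie in $R$. Thus $q$ is its only neighbor in $U'$, and the arc $wq$ has type 2 or 4.

Type 2 makes $w$ adjacent to all of $S^*$, forcing $R=S^*$, a contradiction. For type 4, let $R'$ be the corresponding separator, so that $S\le R'$. An $o$–$o'$ path avoiding the visible set $R'-w+q$ passes through $w$ and continues in $r(R')$, which misses $S$. Its next vertex therefore lies in $U'-q$, again a contradiction. This proves Claim 1.

We record three further observations.

- **(O1)** If $pq$ has type 3 with separator $R$, then $S\cap\ell(R)$ contains a vertex $p_1\ne p$. Indeed, an $o$–$o'$ path avoiding $R-q+p$ must cross $S$ before reaching $q$. By Claim 1, $p_1\in P_q$, and $p_1$ is nonadjacent to another vertex of $S$.
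- **(O2)** If $q\in A_i'$ and $P_q\ne\varnothing$, then $P_q\subseteq A_i$ and $A_i'=\{q\}$. A vertex of $P_q$ has a neighbor in $r(S_{i-1})$ but none in $r(S_i)$, so it lies in $A_i$. Now apply Lemma 3.2.
- **(O3)** If $A_i'$ contains the head of a type 1 arc, then $i=1$. That head is adjacent to all of $A_1\subseteq\ell(S_1)$, so it cannot lie in $r(S_1)$. Likewise, if $A_i$ contains the tail of a type 2 arc, then $i=m$.

If $|A_i|,|A_i'|\ge2$, then (O1), (O2) and their mirror images exclude types 3 and 4 from step $i$. Part (i) follows from (O3) and the definitions of types 1 and 2.

**Claim 2.** *If step $i$ is hard, then $A_i'$ contains the head of a type 1 arc or $A_i$ contains the tail of a type 2 arc.*

Suppose not. By symmetry, some arc of the step has type 3. Then $A_i'=\{q\}$ and $|A_i|\ge2$, which excludes type 4. So all arcs of the step have type 3, and $A_i\subseteq S$. Since the step is hard, $A_i$ is invisible and contains a pivot $s$ of $S$.

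Let $R$ be the separator for $sq$, and take $p_1$ from (O1). Since $S-s$ is a clique containing $p_1$, it lies in $R\cup\ell(R)$. Hence $S\cap r(R)=\{s\}$, and Claim 1 gives an arc $sq'$ with $q'\ne q$. Moreover, $R-q+s$ is a clique, so every vertex of $S-s$ nonadjacent to $s$ lies in $S\cap\ell(R)\subseteq P_q$.

We exclude each type for $sq'$. Type 1 would make $p_1$ adjacent to $q'$. Type 2 is excluded by assumption. Type 3 would give a vertex of $P_{q'}-s$ nonadjacent to another vertex of $S$, necessarily $s$, so this vertex would also lie in $P_q$. Type 4 would give $Q_s\ne\varnothing$ and hence $A_i=\{s\}$. This proves Claim 2.

By Claim 2 and (O3), only the first and last steps can be hard. Suppose $m\ge2$ and both are hard. Then some $q\in A_1'$ is the head of a type 1 arc $p_0q$, and some $p\in A_m$ is the tail of a type 2 arc.

As $q$ is adjacent to all of $S$, we have $P_{q'}=\varnothing$ for $q'\ne q$. If $P_q\ne\varnothing$, then (O2) gives $S_1-p_0\subseteq S-p_0+q$, making $S_1$ pivotal. So all the sets $P_{q'}$ are empty, and by symmetry so are all the sets $Q_{p'}$. By (O1), no arc has type 3 or 4.

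Also $M=\varnothing$. Otherwise, (C1) applied to a vertex of $M$ would give a separator satisfying the hypothesis of Claim 1 or of its mirror image.

Thus $p\in U$, $q\in U'$, and $pq$ is an arc. By symmetry it has type 1, so $A_1\subseteq S-p$ is visible. The arcs of step $m$ have type 2, so $A_1'\subseteq S^*-q'$ is visible, where $q'\in A_m'$. The first step is therefore soft, a contradiction. ∎

## 4 The inequality of a chain

In this section $H$ is the hypergraph of the critical system, and all blocks are binary. A *move* is a vector orthogonal to $L(\Gamma)$, and $\equiv$ denotes congruence modulo $L(\Gamma)$. A *point indicator* on $S$ is a function $[x_S=\eta]$.

Take a maximal chain of pivotal separators and refine it to an unrefinable chain $\tau=S_0<\dots<S_k=\tau'$. The chain can be chosen through any given pivotal separator. For patterns $\xi_i\in\{0,1\}^{A_i}$, put

$$
\alpha_i=[x_{A_i}=\xi_i],\qquad\beta_i=[x_{A_i'}=0],\qquad\theta_i=\alpha_i+\beta_i-1.
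$$

Let $\Phi_0$ be the set where $\theta_i\ge0$ for hard steps and $\theta_i=0$ for soft steps. With $W=\bigcup_iS_i$, define

$$
z(x)=[x_{B\setminus W}=0]\,(-1)^{\sum_{w\in W}x_w}\prod_{i=1}^k(\beta_i-\alpha_i).
$$

**Lemma 4.1.** *The set $\Phi_0$ is the zero set of a member of $C(H)$. The vector $z$ is a move, and all $\theta_i$ vanish on its support. Moreover, $\langle z,h\rangle=\pm1$ for every point indicator $h$ on any $S_i$. The same holds for the subchain $S_1<\dots<S_k$.*

*Proof.* We have $\theta_i<0$ exactly when some $p\in A_i$ and $q\in A_i'$ both differ from their prescribed values. By Lemma 3.2, each such event depends on an edge. For a soft step, $\theta_i$ itself lies in $L(\Delta)$. Adding twice the indicators of these events to the sum of the soft $\theta_i$ gives the required member of $C(H)$.

On the support of $z$ we have $\alpha_i\ne\beta_i$, so $\theta_i=0$. Summing $z$ over $x_{A_k'}$ removes the last factor, up to sign. Summing over $x_{A_1}$ similarly removes the first factor. By repetition, the marginal of $z$ on $S_i$ is $\pm\chi$, and its marginal on $S_{i-1}\cup S_i$ is $\pm\chi(\beta_i-\alpha_i)$, where $\chi$ is the parity sign of the remaining variables. The first formula gives $\langle z,h\rangle=\pm1$.

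Let $f$ be visible. If $k=0$, then $f$ misses a vertex of $S_0$, so the marginal on $f$ vanishes. Otherwise the clique $f\cap W$ lies in some $S_{i-1}\cup S_i$, since it cannot meet both sides of a separator. As $f$ misses a vertex of $S_{i-1}$, the marginal of $\chi\beta_i$ on $f$ vanishes. As it misses a vertex of $S_i$, so does that of $\chi\alpha_i$. The proof for the subchain is identical. ∎

**Lemma 4.2.** *One can choose the patterns $\xi_i$ and signed point indicators $h_i$ on $S_i$ so that*

$$
h_{i-1}-h_i\equiv\varepsilon_i\gamma_i\theta_i\qquad(1\le i\le k),\tag{4.1}
$$

*where $\gamma_i$ is a point indicator on $S_{i-1}\cap S_i$, $\varepsilon_i=\pm1$, and $\varepsilon_i=1$ for every hard step.*

*Proof.* Proceed from left to right. Suppose $h_{i-1}\equiv\varepsilon\gamma_i[x_{A_i}=\eta]$.

- If $|A_i|=1$, take $\xi_i=1-\eta$ and $h_i=\varepsilon\gamma_i\beta_i$. Then (4.1) holds with $\varepsilon_i=-\varepsilon$.
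- If $|A_i|\ge2$ and $|A_i'|=1$, take $\xi_i=\eta$ and $h_i=\varepsilon\gamma_i(1-\beta_i)$. Then $\varepsilon_i=\varepsilon$.
- Otherwise $\gamma_i\equiv0$ by Lemma 3.3(i). Take $\xi_i=\eta$ and $h_i=-\varepsilon\gamma_i\beta_i$. Again $\varepsilon_i=\varepsilon$.

At a pivotal separator $S$, we have $[x_S=\eta]\equiv-[x_S=\eta']$, where $\eta'$ is $\eta$ with the pivot coordinate flipped. We may therefore reverse the sign there, which reverses all $\varepsilon_i$ up to the next pivotal separator. By Lemma 3.3(ii), this stretch has at most one hard step, so its sign can be made positive. ∎

Summing (4.1) gives $g\in L(\Gamma)$ such that

$$
h_0-h_k+g\ge0\ \text{ on }\Phi_0,\qquad h_0-h_k+g=0\ \text{ on }\operatorname{supp}z.\tag{4.2}
$$

## 5 Proof of Theorem 1.1

*Necessity.* Suppose a scope $f\ne e,e'$ meets all paths from $e$ to $e'$. The nonempty cliques $e\setminus f$ and $e'\setminus f$ then lie in different components after deleting $f$. Split between them. By Lemma 2.1, no facet uses both $e$ and $e'$.

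*Sufficiency.* By Lemma 2.2, it suffices to treat binary blocks. The system with $\tau=e$, $\tau'=e'$ and $\Gamma=\Delta\setminus\{e,e'\}$ is open. Apply Lemma 3.1 and (4.2), and return to $H$ through Lemma 2.2. We obtain functions $h$ of $x_e$ and $h'$ of $x_{e'}$, functions $g\in L(\Gamma)$ and $\psi\in C(H)$, and a move $z$ with $\langle z,h\rangle\ne0$. The function $h-h'+g$ is nonnegative on the zeros of $\psi$, and both it and $\psi$ vanish on $\operatorname{supp}z$.

Let $\widehat G(e)$ denote the coefficient of $x^e=\prod_{v\in e}x_v$ in $G\in L(\Delta)$. Since $z$ is a move,

$$
\langle z,G\rangle=\widehat G(e)\langle z,x^e\rangle+\widehat G(e')\langle z,x^{e'}\rangle.\tag{5.1}
$$

Taking $G=h$ shows that $\widehat h(e)\ne0$ and $\langle z,x^e\rangle\ne0$. For large $K$, the function $h-h'+g+K\psi$ thus lies in $C(H)$ and has a nonzero coefficient at $e$. By (F1), some facet function $F$ vanishes on $\operatorname{supp}z$ and has $\widehat F(e)\ne0$. Now (5.1) forces $\widehat F(e')\ne0$. ∎

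*Proof of Corollary 1.2.* For downward-closed hypergraphs, the affine hull is given by equations each involving one hyperedge or singleton and its subsets [12, Section 3]. So the two descriptions suffice exactly when $C(H)=C(H_1)+C(H_2)$. If every piece lies in $H_1$ or $H_2$, this follows from Lemma 2.1.

Otherwise some piece has a maximal scope $e$ absent from $H_1$ and a maximal scope $e'$ absent from $H_2$. These are distinct, and Theorem 1.1 gives a facet function $F$ of the piece using both. Suppose $F=F_1+F_2$ with $F_j\in C(H_j)$. After fixing the variables outside the piece, $F$ is proportional to $F_1$ or $F_2$. But $F_1$ does not use $e$, and $F_2$ does not use $e'$. ∎

## 6 Proof of Theorem 1.3

We need two lemmas. The first bounds the number of slices of a facet.

**Lemma 6.1.** *Let $F$ be a facet function of a piece. Let $A$ be a set of vertices other than $v$ that dominate $v$, and let $R$ consist of the other neighbors of $v$. For each fixed $\alpha\in X_A$, there are at most $2^{|X_R|}$ distinct slices $F_i=F|_{x_A=\alpha,\,x_v=i}$.*

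*Proof.* If $F$ is supported on one such slice, there are at most two. Assume otherwise. The difference $F_j-F_i$ depends only on $x_R$. If the zero sets of $F_i$ and $F_j$ have the same projection to $X_R$, this difference is both nonnegative and nonpositive there. Thus

$$
G=[x_A=\alpha,\ x_v=i]\,(F_j-F_i)
$$

vanishes on the zeros of $F$. By domination, $G\in L(\Delta)$. By (F2), $G$ is a multiple of $F$, so $G=0$. Each slice is therefore determined by a subset of $X_R$. ∎

The second lemma makes a critical system perform addition. Give every block three choices, put $Y=\{0,1,2\}^B$, and fix $\Phi\subseteq Y$. A function $G$ *ties* a move supported in $\Phi$ if, for some $g\in L(\Gamma)$, the function $G+g$ is nonnegative on $\Phi$ and vanishes on the support of the move.

When checking nonnegativity, we may exclude any values of visible vertices that do not occur in this support. Large multiples of their indicators can be added to $g$.

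**Lemma 6.2.** *For a critical system on a hypergraph $H_0$, there exist*

- *a set $\Phi\subseteq Y$ that is the zero set of a member of $C(H_0)$;*
- *functions $s_{a,b}$ of $y_\tau$, linear in $(a,b)$;*
- *moves $z_1,\dots,z_m$ with sum zero, each assigned a level $\nu_l$, which is one of the linear forms $a$, $b$, $a+b$, $0$.*

*Only $z_1$ has level $a$, its entries are $0,\pm1$, and $\langle z_1,s_{1,0}\rangle\ne0$. For every $N_0$, there are functions $t_{l,n}$ of $y_{\tau'}$ such that $s_{a,b}+t_{l,\nu_l(a,b)}$ ties $z_l$ for all integers $a,b\ge0$ with $a+b\le N_0$.*

*Proof.* We distinguish three cases.

*Case 1: $\tau=\tau'=\{p\}$.* Here $B=\{p\}$ by (C1). Take $\Phi=Y$ and write functions as triples. Put $s_{a,b}=(0,a,a+b)$. The moves $(-1,1,0)$, $(0,-1,1)$, $(1,0,-1)$ have levels $a$, $b$, $a+b$, with

$$
t_{1,n}=(0,-n,0),\qquad t_{2,n}=(N_0,0,-n),\qquad t_{3,n}=(0,0,-n).
$$

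*Case 2: $|\tau|\ge2$.* Choose distinct $p,q\in\tau$. By (C0), both are visible, and $h_0\equiv\varepsilon\prod_{w\in\tau}x_w$ for some sign $\varepsilon$. Let $\kappa$ replace every coordinate value $2$ by $1$. Put

$$
\Phi=\kappa^{-1}(\Phi_0),\qquad
s_{a,b}=\varepsilon\big(a[y_p=2]+b[y_q=2]\big)\prod_{w\in\tau}[y_w\ne0],\qquad
t_{l,n}=-n\,h_k\circ\kappa.
$$

For $i,j\in\{1,2\}$, let $z^{ij}$ be the copy of $z$ in which the value $1$ is renamed $i$ at $p$ and $j$ at $q$. Give it level $\nu=a[i=2]+b[j=2]$. Where $y_p\in\{0,i\}$ and $y_q\in\{0,j\}$, we have $s_{a,b}\equiv\nu h_0\circ\kappa$. So (4.2) gives the required tie.

The move $\bar z=z^{11}-z^{12}-z^{21}+z^{22}$ is supported where $y_p,y_q\ne0$. There $s_{a,b}$ is a sum of functions of the visible sets $\tau-p$ and $\tau-q$. Hence $s_{a,b}$ ties $\bar z$, which receives level $0$. The four signed copies and $-\bar z$ sum to zero.

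*Case 3: $\tau=\{p\}\ne\tau'$.* Since $p$ is invisible, (C2) shows that all its neighbors are visible. By the proof of Lemma 3.2, $S_1$ is a set of neighbors of $p$ that does not depend on the chain. It is invisible, so $|S_1|\ge2$ and the first step is hard. The construction in Lemma 4.2 therefore gives $h_1=-[x_{S_1}=0]$.

Fix $w\in S_1$. By (C1), we can choose the chain through a separator $S_j$ with pivot $w$. For $2\le i\le j$, the vertex $w$ lies in $S_{i-1}\cap S_i$, so $\theta_i$ does not involve $x_w$. Sum (4.1) over these steps, and then over both values of $x_w$. Since $S_j-w$ is visible, the term $h_j$ disappears. Together with the sum of (4.1) over $2\le i\le k$, this gives

$$
-[x_{S_1-w}=0]\equiv\sum_{i=2}^j\varepsilon_i\tilde\gamma_i\theta_i,
\qquad
h_1-h_k\equiv\sum_{i=2}^k\varepsilon_i\gamma_i\theta_i,\tag{6.1}
$$

where $\tilde\gamma_i\ge0$. Let $\Phi'$ and $z'$ be the set and the move of the subchain $S_1<\dots<S_k$, regarded on $B-p$. Both right sides in (6.1) are nonnegative on $\Phi'$ and vanish on $\operatorname{supp}z'$.

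Let $\kappa$ discard coordinate $p$, replace $2$ by $1$ at $w$, and replace $2$ by $0$ elsewhere. Define $\Phi$ by $\kappa(y)\in\Phi'$ and the edge constraints

$$
y_p=1\Rightarrow y_q=0,\qquad y_p=2\Rightarrow y_q\ne1\qquad(q\in S_1).
$$

Put $s_{a,b}=-a[y_p=1]-b[y_p\ne0]$ and $t_{l,n}=-n\,h_k\circ\kappa$. On $\Phi$,

$$
s_{a,b}\ \ge\ \mu:=-a[y_{S_1}=0]-b\big[y_{S_1}\in\{0,2\}^{S_1}\big].
$$

Equality holds when $y_p$ is the first permitted value in the order $1,2,0$. Call this value $\rho(y_{S_1})$.

For $c\in\{1,2\}$ and $\pi\in\{0,2\}^{S_1-w}$, form $z^{c,\pi}$ from $z'$ as follows. Rename $1$ as $c$ at $w$, rename $0$ as $\pi_q$ at each $q\in S_1-w$, and set $y_p=\rho(y_{S_1})$. This is a move because no visible set contains $p$. Give it level $\nu=a[\pi=0]+b[c=1]$.

Where $y_w\in\{0,c\}$ and $y_q\in\{\pi_q,1\}$ for $q\in S_1-w$, we have, with $x=\kappa(y)$,

$$
\mu=\nu\,h_1(x)-b\,[c=2]\,[x_{S_1-w}=0].
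$$

The required tie follows from (6.1).

Finally, let $\bar z$ be the sum of the moves $z^{c,\pi}$, signed by the parity of the number of entries $2$ in $(c,\pi)$. Points with $y_w=0$, or with $y_q=1$ for some $q\in S_1-w$, cancel. On the remaining points, $\mu=-b[y_w=2]$, which lies in $L(\Gamma)$. Hence $s_{a,b}$ ties $\bar z$, which receives level $0$. The signed copies and $-\bar z$ sum to zero.

In Cases 2 and 3, exactly one move has level $a$; call it $z_1$. Its tie and Lemma 4.1 give $\langle z_1,s_{1,0}\rangle=\langle z_1,h_k\circ\kappa\rangle=\pm1$. ∎

**Proof of Theorem 1.3.** By Lemmas 2.1 and 2.2, we may work within a piece.

*Part (a).* If $w$ is an apex, every function $[x_w=i]F$ belongs to $C(H)$. A facet function $F$ is therefore supported on one value of each apex. For any other $v\in T$, apply Lemma 6.1 with $A$ the set of apexes. The remaining neighbors of $v$ lie outside $T$, so $F$ has boundedly many slices in every block.

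Identifying equal slices expresses $F$ as a lift of a function $F_0$ on bounded blocks. A decomposition of $F_0$ would lift to one of $F$, so $F_0$ is a facet function.

*Part (b), bounded height.* Order the vertices of $T$ by nondecreasing number of maximal scopes containing them. Since $T$ is not crossing, each is dominated by all its later neighbors in $T$.

Process the vertices in this order. At $v$, let $A$ be the set of these later neighbors. The other neighbors already have bounded blocks. By Lemma 6.1, for each value of $x_A$ we can map $I_v$ onto a fixed bounded block, identifying only equal slices. Substituting these maps, or right inverses of them, preserves membership in $L(\Delta)$, because the vertices of $A$ dominate $v$. As in (a), we obtain a facet function with the same set of values.

At the end all blocks are bounded. Only finitely many facets are then possible, so the heights are bounded.

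*Part (b), many slices.* Since $T$ is nested, some piece has distinct non-apex vertices $u,v\in T$ with $u$ dominating $v$. Choose maximal scopes $e\ni v$ and $e'\not\ni u$. Theorem 1.1 gives a facet function $F$ on binary blocks using both.

Neither slice of $F$ at $u$ is zero, since otherwise $F$ would be a sum of functions of scopes containing $u$. Also $F$ depends on $x_v$, say when $x_u=1$. Writing the coordinates $u,v$ first, define

$$
\widetilde F(i,j,\cdot)=F\big([i\ne0],[i=j],\cdot\big),\qquad0\le i,j<d.
$$

By domination, $\widetilde F\in C(H)$. Its $d$ slices at $v$ are distinct.

Let $G\in L(\Delta)$ vanish on the zeros of $\widetilde F$. Restrict it to the pairs $(0,0),(0,j'),(i,i),(i,j)$, where $i,j'\ne0$ and $j\ne i$. By domination and (F2), this restriction is a multiple of the corresponding copy of $F$. Both slices of $F$ at $u$ are nonzero, so the multiple depends on neither $(i,j)$ nor $j'$. Thus $G$ is a multiple of $\widetilde F$, and $\widetilde F$ is a facet function. Lemma 2.2 extends it to the prescribed block sizes.

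*Part (c).* Let $u,v\in T$ be a crossing pair in a piece, and let $B$ be the set of its other vertices. Put

$$
\Delta_u=\{f\subseteq B:f+u\in\Delta\},\qquad
\Gamma=\{f\subseteq B:f+u+v\in\Delta\},
$$

and define $\Delta_v$ likewise. Choose a maximal scope $\tau+u$ avoiding $v$ and a maximal scope $\tau'+v$ avoiding $u$, with $\tau,\tau'\subseteq B$. Both $\tau$ and $\tau'$ are invisible. For $f\in\Gamma$, deleting the scope $f+u+v$ leaves the piece connected. Hence the system on $B$ is open.

By Lemmas 3.1 and 2.2, we may assume that this system is critical and that all blocks in $B$ have size three. Take the objects of Lemma 6.2.

Choose a set $N$ of nonnegative integers containing $0,1,n_1,\dots,n_r$ in which every $n\ge2$ is a sum $n'+n''$ of two smaller members. Binary expansion gives $|N|\le2+2\sum_j\log_2n_j$. Let the choices of $u$ be the pairs $(n,0)$ and $(0,n)$ for $n\in N$, together with one pair $(n',n'')$ for each $n\ge2$ in $N$. Let the choices of $v$ be the pairs $(l,n)$ with $1\le l\le m$ and $n\in N$. Both blocks have size $O(|N|)$.

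Take $N_0=\max N$, let $\psi\in C(H[B])$ have zero set $\Phi$, and put

$$
G\big((a,b),(l,n),\cdot\big)=s_{a,b}+t_{l,n}+g_{a,b,l,n}+K\psi.
$$

If $n=\nu_l(a,b)$, choose $g_{a,b,l,n}\in L(\Gamma)$ to witness the tie. Otherwise choose a large constant. For large $K$, we have $G\in C(H)$, and the displayed slice vanishes on $\operatorname{supp}z_l$ whenever $n=\nu_l(a,b)$.

Let $F$ be any facet function in a decomposition of $G$ by (F1). Like every member of $L(\Delta)$, it has the form

$$
F\big((a,b),(l,n),\cdot\big)\equiv s'_{a,b}+t'_{l,n}+g',
$$

with $s'_{a,b}\in L(\Delta_u)$, $t'_{l,n}\in L(\Delta_v)$, and $g'$ independent of both choices. Since $F$ vanishes wherever $G$ does,

$$
\langle z_l,s'_{a,b}\rangle=-\langle z_l,t'_{l,\nu_l(a,b)}+g'\rangle.\tag{6.2}
$$

So $\langle z_l,s'_{a,b}-s'_{0,0}\rangle$ depends only on the value of $\nu_l(a,b)$, and vanishes when this value is zero. Sum over $l$, grouping by level. As the moves sum to zero, every choice $(a,b)$ of $u$ satisfies

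$$
\phi_1(a)+\phi_2(b)+\phi_3(a+b)=0,
$$

where each $\phi_i(0)=0$ and $\phi_1(n)=\langle z_1,s'_{n,0}-s'_{0,0}\rangle$. The choices $(n,0)$ and $(0,n)$ give $\phi_1=\phi_2=-\phi_3$. The choices $(n',n'')$ then give $\phi_1(n)=\lambda n$ by induction, where $\lambda=\phi_1(1)$. Using (6.2) at $(a,b)=(0,0)$, we obtain

$$
\big\langle z_1,F\big((n,0),(1,0),\cdot\big)\big\rangle=\lambda n\qquad(n\in N).
$$

For $G$ itself, the left side equals $n\langle z_1,s_{1,0}\rangle$. Hence $\lambda\ne0$ for at least one summand $F$. Lemma 2.2 carries $F$ and $z_1$ back to the original hypergraph and block sizes.

Finally, take $(n_1,n_2)=(1,2^j)$ with $j=\Omega(d)$, and scale $F$ to coprime integers. Then $\lambda$ is a nonzero integer, so $\max F\ge2^j/\|z_1\|_1$. ∎

**Example 6.3.** Conjecture 13 of [6] states that, for a triangle with sizes $d_1\le d_2\le d_3$, all facets are lifts from sizes $d_1,d_2,d_2$. It fails for sizes $3,9,10$. Let $P=\{(a,b,0)\in\mathbb Z^3:0\le b\le a\le3\}$ and $P^-=P\setminus\{(3,2,0)\}$. Define

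$$
F(i,p,q)=(p-q)_i-\min_j\,(p-q)_j,\qquad i\in\{1,2,3\},\ p\in P^-,\ q\in P.
$$

Suppose $G=g(p,q)+s_i(p)-t_i(q)$ vanishes on the zeros of $F$. Normalize so that $s_3=t_3=0$ and $s(0)=0$. The pairs $p=q$ give $s=t$ on $P^-$. Pairs with two minimal coordinates show that $s_1$, $s_2$ and $s_1-s_2$ depend only on $a$, $b$ and $a-b$, respectively. The points $(a,a,0)$, $(a,1,0)$ and $(a-1,0,0)$ then force $s(p)=\lambda p$.

Comparing $q=(3,2,0)$ with $p=(3,3,0)$ and $p=(2,1,0)$ gives $t(q)=\lambda q$. Every pair $(p,q)$ has a zero of $F$, so $G=\lambda F$. Thus $F$ is a facet function, and its ten slices in $q$ are distinct.

**Remark 6.4.** If every piece is a single scope, gluing join trees shows that $H$ is $\alpha$-acyclic. Every other piece contains a crossing pair. Indeed, its apexes form a scope, so its non-apex vertices form a nonempty connected set. Without a crossing pair, a non-apex vertex in the most maximal scopes would dominate this whole set and hence be an apex.

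## 7 Conclusion and discussion

For every hypergraph and every set of growing blocks, we determined whether the facets of $\mathrm{MC}^H$ are finitely generated by lifting, merely bounded, or universal, provided the fixed blocks have at least three choices. We also determined, for all block sizes, which pairs of maximal hyperedges share a facet. Three questions remain.

- The proofs of Theorem 1.3(a) and (b) also allow binary blocks. Part (c) does not, and we have not classified crossing sets when some fixed blocks are binary.
- In the crossing case we prove the lower bound $2^{\Omega(d)}$. The exact growth of the largest height, as a function of $H$ and $T$, is not determined here.
- Theorem 1.1 does not extend directly to three hyperedges. The graph $K_{2,3}$ is a single piece, but with binary blocks each facet is supported on an edge or a cycle [9]. It would be useful to know which larger families of hyperedges occur in a common facet.
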